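# A Short Geometric Proof of the Distribution-Free Lower Bound on Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

For a channel with an equiprobable binary input and a real-valued output, VanderKraats and Banerjee obtained a finite-sample lower confidence bound on the mutual information. They minimize it over two Dvoretzky-Kiefer-Wolfowitz (DKW) tubes with a quadratic time algorithm, justified through the Karush-Kuhn-Tucker (KKT) conditions. We give a short proof of their result. The two distribution functions are drawn as a single path through a sequence of boxes. Every feasible path crosses the ray chosen by the algorithm, and the triangle inequality allows it to be straightened up to the crossing. The proof uses no derivatives or multipliers, and it does not require the output to be bounded or to have a density.

## 1 Introduction

An experimenter who presents one of two stimuli and records a scalar response, such as a firing rate or a spike latency, often wishes to know how much the response reveals about the stimulus. Mutual information (MI) measures this (Rieke et al., 1997; Cover & Thomas, 2006), but estimating it from limited data is delicate (Paninski, 2003). VanderKraats and Banerjee (2011), hereafter V&B, proposed to surround each empirical distribution function with a confidence tube and to report the smallest MI that the tubes allow. Their main result is that a greedy scan computes this minimum exactly, in quadratic time. In this article we prove that result by an elementary exchange argument.

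### 1.1 Taut Strings and Shortest Paths

The only earlier proof known to us is the original one, which is outlined in Section 2. The algorithm is due to V&B, and the ideas in our proof also have a history.

A string pulled taut through a single tube minimizes every convex integral functional of its slope (Veinott, 1971; Barlow et al., 1972; Davies & Kovac, 2001). Overgaard (2017) gives a proof through a variational inequality. Learned-Miller and DeStefano (2008) used such a string in one DKW tube to bound differential entropy. The string can be found by narrowing an interval of slopes and restarting at each contact, which is how Barbero and Sra (2018) interpret the algorithm of Condat (2013). These results concern the graph of one function over fixed abscissae, whereas our problem has two unknown functions.

To treat both functions at once, we plot one against the other as a receiver operating characteristic (ROC) curve. Divergences are known to be expressible through ROC curves (Reid & Williamson, 2011), and Liu (2022) observed that the arc length itself gives a divergence. Straightening a path between two points where it meets a line is a standard device for planar shortest paths (Lee & Preparata, 1984; Hershberger & Snoeyink, 1994).

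Our contribution is to recognize the two-tube problem as one of this kind, and to find a single straightening step that establishes the algorithm directly. We use no theorem on taut strings or shortest paths, and no result of V&B. The outside tools are Jensen's inequality and, for the confidence level, the DKW inequality.

## 2 A First Approach: Lagrange Multipliers

Let $X$ be uniform on $\{0,1\}$, and let $F_s$ be the distribution function of the output $Y$ given $X=s$. We observe two independent i.i.d. samples of size $n/2$, one from each $F_s$, with empirical distribution functions $\widehat F_s$. Fix $\gamma\in(0,1)$ and put

$$\epsilon=\sqrt{\frac1n\ln\frac{2}{1-\gamma}}.$$

The DKW inequality (Dvoretzky et al., 1956), with the constant of Massart (1990), holds for every distribution function and states that

$$\Pr\Big(\sup_y|\widehat F_s(y)-F_s(y)|>\epsilon\Big)\le 2e^{-n\epsilon^2}=1-\gamma. \tag{1}$$

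Let $z_1<\dots<z_{N-1}$ be the distinct observed values, so that $N\le n+1$. Let $(z_0,z_N)$ be a fixed interval, possibly the whole line, that contains $Y$ almost surely. For $0<i<N$, the tube limits are

$$F_s^-(z_i)=\max\{0,\widehat F_s(z_i)-\epsilon\},\qquad F_s^+(z_i)=\min\{1,\widehat F_s(z_i)+\epsilon\}.$$

Both limits are $0$ at $z_0$ and $1$ at $z_N$. We call a pair of distributions on $(z_0,z_N)$ *admissible* if

$$F_s^-(z_i)\le F_s(z_i)\le F_s^+(z_i)\qquad\text{for all } s \text{ and } i.$$

These are the constraints of V&B's Equations 14 and 15. The problem is to find an admissible pair of least MI.

V&B first solve the problem between two fixed points by the calculus of variations. They then write the KKT system of the resulting convex program, which has six inequality multipliers per observation, and convert it into conditions on ratios of probability masses. Finally, they track the signs of the multipliers and argue that each greedy choice is consistent with both the earlier and the later choices. The next section replaces all of these steps.

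## 3 A Geometric Proof of the Lower Bound on MI

Logarithms are to base 2, and $h$ denotes the binary entropy. For $\alpha,\beta\ge0$, define

$$m(\alpha,\beta)=-(\alpha+\beta)\,h\Big(\frac{\alpha}{\alpha+\beta}\Big),\qquad m(0,0)=0.$$

If $f_0,f_1$ are the conditional densities with respect to any common dominating measure $\mu$, then

$$I(X;Y)=1-H(X|Y)=1+\frac12\int m(f_1,f_0)\,d\mu. \tag{2}$$

### 3.1 The Triangle Inequality

We begin with a form of the log sum inequality, which contains V&B's Theorem 1.

**Lemma 1.** *Let $f,g\ge0$ be integrable on a measure space, with integrals $\alpha,\beta$. Then $\int m(f,g)\ge m(\alpha,\beta)$. Equality holds exactly when $(f,g)$ is almost everywhere a nonnegative multiple of one fixed vector.*

*Proof of Lemma 1.* The case $\alpha+\beta=0$ is trivial. Otherwise, under the probability density $(f+g)/(\alpha+\beta)$, the function $f/(f+g)$ has mean $\alpha/(\alpha+\beta)$. Apply Jensen's inequality to the strictly convex function $-h$. □

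With counting measure, Lemma 1 says that nonnegative vectors $y_1,\dots,y_q$ satisfy

$$m(y_1+\dots+y_q)\le m(y_1)+\dots+m(y_q), \tag{3}$$

with equality exactly when the nonzero vectors are parallel. Thus $m$ behaves like a length, although it takes negative values.

### 3.2 A Chain of Boxes

Points of the plane are compared coordinatewise. Since V&B scan the data from right to left, we represent a pair of distributions by the points

$$x_i=\big(1-F_1(z_{N-i}),\;1-F_0(z_{N-i})\big),\qquad i=0,\dots,N.$$

The tubes confine $x_i$ to a box $B_i=[a_i,b_i]\times[c_i,d_i]$. We have $B_0=\{(0,0)\}$ and $B_N=\{(1,1)\}$. The corners $\ell_i=(a_i,c_i)$ and $u_i=(b_i,d_i)$ are both nondecreasing in $i$.

For $P\in B_p$, a *chain from* $(p,P)$ is a sequence $P=x_p\le x_{p+1}\le\dots\le x_N$ with $x_i\in B_i$. Its *cost* is

$$C(x)=\sum_{i=p+1}^N m(x_i-x_{i-1}).$$

Every admissible pair gives a chain from $(0,(0,0))$. The increments of this chain are the masses that the two distributions assign to the cells $(z_{i-1},z_i]$. Applying Lemma 1 on each cell in Equation 2 gives

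$$I(X;Y)\ge1+\tfrac12C(x). \tag{4}$$

Conversely, given such a chain, choose one probability density on each cell and spread both masses of that cell according to it. The resulting pair is admissible and attains equality in Equation 4. (On bounded cells, uniform densities give V&B's piecewise linear solution.) It therefore suffices to find a chain of least cost.

### 3.3 The Algorithm

Suppose that we stand at $P=(P_1,P_2)\in B_p$, with $p<N$. Consider the rays that leave $P$ in nonnegative directions, indexed by their slopes $v\in[0,\infty]$. For $i>p$ we have $P\le u_i$, so the slopes of the rays that meet $B_i$ form a nonempty interval $J_i=[v_i^-,v_i^+]$. Explicitly,

$$v_i^-=\begin{cases}0&\text{if } c_i\le P_2,\\[2pt] \dfrac{c_i-P_2}{b_i-P_1}&\text{otherwise,}\end{cases}
\qquad
v_i^+=\begin{cases}\infty&\text{if } a_i\le P_1,\\[2pt] \dfrac{d_i-P_2}{a_i-P_1}&\text{otherwise,}\end{cases} \tag{5}$$

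where a positive number divided by zero is $\infty$. Starting from $(0,(0,0))$, the algorithm repeats the following *pass*.

1) Intersect $J_{p+1},J_{p+2},\dots$ in turn.

2) If all of these intervals have a common point, let $v$ be one, and set $j=N$ and $k=N+1$.

3) Otherwise, let $J_k$ be the first interval that makes the intersection empty. Let $v$ be the endpoint of $\bigcap_{p<i<k}J_i$ nearest to $J_k$. Choose $j$ with $p<j<k$ such that $v=v_j^-$ if $J_k$ lies below $v$, or $v=v_j^+$ if $J_k$ lies above $v$.

4) Let $R$ be the ray from $P$ with slope $v$. For $p\le i<k$, let $w_i$ be the first point of $R$ in $B_i$. Output $w_{p+1},\dots,w_j$. If $j<N$, begin a new pass from $(j,w_j)$.

We need one observation about Step 4:

$$w_i\text{ is the first point of }R\text{ that is}\ \ge\ell_i. \tag{6}$$

Indeed, the first such point is at most every point of the nonempty set $R\cap B_i$. It is therefore at most $u_i$, and so lies in $B_i$. Since the $\ell_i$ are nondecreasing, it follows that $P=w_p\le\dots\le w_{k-1}$. In particular, the algorithm produces a chain.

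### 3.4 Straightening a Chain

**Theorem 1.** *Suppose that a pass from $(p,P)$ outputs $w_{p+1},\dots,w_j$. For every chain $x$ from $(p,P)$, there is a chain $x'$ that begins with $w_p,\dots,w_j$ and has $C(x')\le C(x)$.*

*Proof of Theorem 1.* If Step 2 applies, then $w_p,\dots,w_N$ is a chain along the straight segment from $P$ to $(1,1)$. It has least cost by Equation 3.

Suppose that Step 3 applies. The intervals $J_j$ and $J_k$ lie on opposite sides of $v$, with $J_j$ touching $v$. Neither interval is all of $[0,\infty]$, so $x_j$ and $x_k$ differ from $P$. The slope of $x_j-P$ belongs to $J_j$, and the slope of $x_k-P$ belongs to $J_k$. Hence the polygon $x_j,\dots,x_k$ meets $R$. Choose $t$ with $j\le t<k$ and a point $r$ of $R$ on the segment from $x_t$ to $x_{t+1}$.

Since $r\ge x_t\ge\ell_t$, Equation 6 gives $w_t\le r\le x_{t+1}$. Therefore

$$x'=(w_p,\dots,w_t,\;x_{t+1},\dots,x_N)$$

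is a chain. By Equation 3,

$$\begin{aligned}
\sum_{i=p+1}^{t+1}m(x_i-x_{i-1})
&=\sum_{i=p+1}^{t}m(x_i-x_{i-1})+m(r-x_t)+m(x_{t+1}-r)\\
&\ge m(r-P)+m(x_{t+1}-r)\\
&=\sum_{i=p+1}^{t}m(w_i-w_{i-1})+m(r-w_t)+m(x_{t+1}-r)\\
&\ge\sum_{i=p+1}^{t}m(w_i-w_{i-1})+m(x_{t+1}-w_t).
\end{aligned} \tag{7}$$

The remaining terms of $C(x)$ and $C(x')$ are identical. □

### 3.5 The General Solution

**Theorem 2.** *In the setting of Section 2, the algorithm computes a chain $x^*$ in $O(n^2)$ operations. The least MI of an admissible pair is*

$$I^*=1+\tfrac12C(x^*),$$

*and it is attained by the pair constructed from $x^*$ in Section 3.2. Whatever the true conditional distributions are,*

$$\Pr\big(I(X;Y)\ge I^*\big)\ge\gamma^2.$$

*Proof of Theorem 2.* We show by induction on $N-p$ that the algorithm, started at any $(p,P)$, produces a chain of least cost. There is nothing to prove when $p=N$. For $p<N$, Theorem 1 lets us assume that a competing chain agrees with the output up to index $j>p$. From $(j,w_j)$ onward, the induction hypothesis applies. Section 3.2 now identifies the least MI and a pair attaining it.

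There are at most $N$ passes. Each takes $O(N)$ operations by Equations 5 and 6, and the initial sorting takes $O(n\log n)$. Finally, by Equation 1 and the independence of the two samples, the true pair is admissible with probability at least $\gamma^2$. □

## 4 Comparison with the Original Algorithm

The proof of the bound is complete. In this section we check that the procedure above agrees with the published one, and we recover V&B's description of where the minimizers touch the tubes.

### 4.1 Pins and Sign Constraints

The intervals $J_i$ are V&B's ratio intervals. The interval $J_k$ is their "first unsatisfiable interval", and $z_{N-j}$ is their "innermost statistic".

Suppose that $J_k$ lies below $v=v_j^-$. Then $v>0$, so by Equation 5 the ray passes through the corner $(b_j,c_j)$. Earlier points of the ray lie below $B_j$, so $w_j=(b_j,c_j)$. We call this a *lower pin*. At such a point, $F_0$ is at the top of its tube and $F_1$ is at the bottom. In the opposite case, $w_j=(a_j,d_j)$ is an *upper pin*, and the roles are reversed. These are exactly the pins that V&B place.

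Their pseudocode has one further feature, inherited from the signs of the multipliers. After a lower pin of slope $v$, it initializes the next intersection to $[0,v]$, and after an upper pin to $[v,\infty]$. This has no effect.

**Lemma 2.** *Suppose that a pass ends at a lower pin with slope $v$. Initializing the next intersection to $[0,v]$ does not change the next pass. The slope $v'$ of that pass satisfies $v'\le v$, with equality only if $v_i^-=v$ for some $j<i<k$. The symmetric statements hold for upper pins.*

*Proof of Lemma 2.* Let $J_i'$ be the intervals seen from $w_j$. For $j<i<k$, we have $w_i\ge w_j$, so $v\in J_i'$. Every point of $B_k$ that is $\ge P$ lies strictly on the side of $R$ with smaller slopes, so $J_k'\subset[0,v)$. Thus the running intersection contains $v$ before index $k$, and is contained in $[0,v)$ from index $k$ onward.

If it is still nonempty at $k$, the extra constraint is redundant and $v'<v$. If it becomes empty at $k$, then $J_k'$ lies below it. In that case $v'\le v$ is the lower endpoint of some $J_i'$ with $j<i<k$, and the extra upper limit is irrelevant. If moreover $v'=v$, then the corner $(b_i,c_i)$ lies on $R$, so $v_i^-=v$. □

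### 4.2 The First Tight Statistic

V&B's Theorem 2 identifies the innermost statistic as the next place where the tubes constrain the solution. A segment may graze a box without being constrained by it, so we state the result in a form that allows for ties.

**Corollary 1.** *Consider a pass of the algorithm that starts at $(p,P)$ and ends at a pin $w_j$.*

*(i) Every least-cost chain from $(p,P)$ has $x_p,\dots,x_j\in R$ and $x_j=w_j$.*

*(ii) The least cost is unchanged if the constraints $x_i\in B_i$ for $p<i<j$ are dropped.*

*(iii) If $j$ is the last eligible index in Step 3, then the next pass has a different slope.*

*Consequently, every admissible pair of least MI passes through all of the pins.*

*Proof of Corollary 1.* For a least-cost chain, Equation 7 holds with equality. By the equality case of Equation 3, the points $x_p,\dots,x_t$ lie on $R$. Hence $x_j\in R\cap B_j$, and this set is the single corner $w_j$ provided that $0<v<\infty$.

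At a lower pin we already know that $v>0$. We show that $v<\infty$ by induction on the passes. If the pass began at a lower pin, this follows from Lemma 2. Otherwise it began at the origin or at an upper pin. Then $P_1=a_p\le a_j<b_j$, because the tubes have positive width at the observations, and $v$ is finite by Equation 5. Upper pins are symmetric, which proves (i).

The proof of Theorem 1 does not use the constraints named in (ii) for $x$, yet it produces a chain $x'$ that satisfies them. This proves (ii), and (iii) follows from Lemma 2.

Finally, a minimizing pair has a least-cost chain by Equation 4 and Theorem 2. Every tail of such a chain also has least cost, so (i) applies to each pin in turn. □

## 5 Discussion

The algorithm never consults the function $m$. The proof that its output is optimal uses only the inequality of Lemma 1 and the fact that proportional densities give equality. By Jensen's inequality, both properties hold for

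$$(\alpha,\beta)\mapsto(\alpha+\beta)\,\varphi\Big(\frac{\alpha}{\alpha+\beta}\Big)$$

whenever $\varphi$ is convex on $[0,1]$ and finite on $(0,1)$. The same admissible pair therefore minimizes every $f$-divergence. It also minimizes the MI for every input distribution, since when $\Pr(X=0)=\pi$,

$$I(X;Y)=h(\pi)+\int m\big((1-\pi)f_1,\;\pi f_0\big)\,d\mu.$$

Taking $\varphi(\rho)=\sqrt{\rho^2+(1-\rho)^2}$ shows that the output is a shortest admissible ROC curve, which is the link with taut strings.

If atoms are allowed, nothing is lost by imposing the tubes only at the observations. Place the two masses of each cell at its right endpoint, using any interior point for the last cell. The resulting step functions stay within $\epsilon$ of $\widehat F_0$ and $\widehat F_1$ everywhere, and their MI is $I^*$. Thus $I^*$ is also the exact minimum over all pairs of distributions in the full DKW tubes.
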